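\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\PP}{{\bf P}}
\DeclareMathOperator{\E}{{\bf E}}
\DeclareMathOperator{\Var}{{\bf Var}}
\DeclareMathOperator{\Cov}{{\bf Cov}}
\newcommand{\I}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\ts}{\tilde\sigma_n}

\begin{document}

\begin{center}
{\LARGE\textbf{On exact conditions and rates for the asymptotic normality of finite population $L$-statistics}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For simple random samples without replacement, we determine exactly which bounded weights make an $L$-statistic asymptotically normal for all nondegenerate populations satisfying a Lindeberg condition. The characterization holds if the sampling fraction stays away from one, and for all sampling fractions if the weights are nonnegative. We also prove a Berry--Esseen bound for arbitrary weights and populations. It gives the optimal rate for H\"older weight functions of every order. For trimmed means, we obtain a bound that needs no moment or global smoothness condition.
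\end{abstract}

\noindent\textbf{MSC classes:} 62E20, 60F05, 62D05

\section{Introduction and results}

The limit theory of linear combinations of order statistics ($L$-statistics) is well developed for independent and identically distributed (i.i.d.) observations. Sufficient conditions for asymptotic normality are due to Chernoff \emph{et al.} \cite{CGJ} and Stigler \cite{S73,S74}. For regularly varying weight functions, Mason and Shorack \cite{MS} found necessary and sufficient conditions on the distribution. For Berry--Esseen bounds, see Helmers \cite{Hel} and Chen and Shao \cite{CS}. Less is known for sampling \emph{without replacement}. Shao \cite{Shao} gave sufficient conditions under stratified multistage designs, and general symmetric statistics were treated by Bloznelis and G\"otze \cite{BG} and D\"obler \cite{Dob}. Closest to our work are the central limit theorems of \v Ciginas \cite{Cig}, which we improve, and his Edgeworth expansion \cite{CigE}. The latter requires weights with second differences $O(n^{-2})$, moments of order above three and a nonlattice condition.

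Consider a population ${\cal X}$ with values $x_1\le\dots\le x_N$, spacings $\Delta_i=x_{i+1}-x_i$ and variance $\sigma^2>0$. Draw a simple random sample $X_1,\dots,X_n$, $n<N$, without replacement, and order it as $X_{1:n}\le\dots\le X_{n:n}$. Given real weights $c_1,\dots,c_n$, put
\[
L_n=\frac1n\sum_{j=1}^n c_jX_{j:n},\qquad S_n=n^{1/2}(L_n-\E L_n),\qquad \ts^2=\Var S_n .
\]
If $c_j=J(j/(n+1))$, we call $J\colon(0,1)\to\mathbb R$ the weight function. For $\ts>0$, the error of the normal approximation is
\[
d_n=\sup_x\left|\PP\{S_n\le x\ts\}-\Phi(x)\right|.
\]
Write $p=n/N$, $q=1-p$, $\tau^2=Npq$ and $n_*=\min\{n,N-n\}$, so that $n_*/2\le\tau^2\le n_*$. In asymptotic statements, $N$, $n$, the weights and the population depend on a suppressed index $r\to\infty$, and we always assume that $n_*\to\infty$.

Two classical facts concern the sample mean, $c_j\equiv1$. By Erd\H os and R\'enyi \cite{ER} and H\'ajek \cite{Haj}, $d_n\to0$ if and only if, for every $\varepsilon>0$,
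\begin{equation}\label{ER}
\sigma^{-2}\E(X_1-\E X_1)^2\,\I\{|X_1-\E X_1|>\varepsilon\tau\sigma\}\to0 .
\end{equation}
By H\"oglund \cite{Hog}, there is an absolute constant $C$ such that
\begin{equation}\label{Hog}
d_n\le C\tau^{-1}\sigma^{-3}\E|X_1-\E X_1|^3 .
\end{equation}

To describe the linear part of a general $L$-statistic, let $H_i$, $1\le i<N$, have the distribution
\[
\PP\{H_i=j\}=\binom{i-1}{j-1}\binom{N-i-1}{n-j}\binom{N-2}{n-1}^{-1},\qquad 1\le j\le n,
\]
and put $b_i=\E c_{H_i}$ and $\gamma_i=(\Var c_{H_i})^{1/2}$. Hoeffding's decomposition (see \cite{BG,CigE}) splits $S_n$ into uncorrelated parts, $S_n=U_1+R_1$, where
\begin{equation}\label{g1}
U_1=\sum_{j=1}^n g_1(X_j),\qquad
g_1(x_k)=-n^{-1/2}\sum_{i=1}^{N-1}b_i\Delta_i\Big(\I\{i\ge k\}-\frac iN\Big).
\end{equation}
With $\sigma_1^2=\E g_1^2(X_1)$, condition \eqref{ER} for $U_1$ reads: for every $\varepsilon>0$,
\begin{equation}\label{ER1}
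\sigma_1^{-2}\E g_1^2(X_1)\,\I\{|g_1(X_1)|>\varepsilon\tau\sigma_1\}\to0 .
\end{equation}
Theorem 1 of \cite{Cig} states that $d_n\to0$ if $\liminf\ts>0$, $\E X_1^2=O(1)$, \eqref{ER1} holds, and $J$ is H\"older continuous of order $\delta>1/2$.

First, we find the exact condition that replaces this H\"older condition. Call a sequence of populations \emph{admissible} if
\begin{equation}\label{nondeg}
\liminf\frac{\ts^2}{q\sigma^2}>0
\end{equation}
and, for every $\varepsilon>0$,
\begin{equation}\label{lind}
\tau^2\ts^{-2}\E g_1^2(X_1)\,\I\{|g_1(X_1)|>\varepsilon\ts\}\to0 .
\end{equation}
Since $\tau\sigma_1\le\ts$, the populations in Theorem 1 of \cite{Cig} are admissible. The assumptions of that theorem also force $\limsup p<1$, because $\ts^2\le2q\sigma^2\max_jc_j^2$ by its proof. Condition \eqref{nondeg} allows $p\to1$.

Let $K_i$ be the number of sampled units among those labelled $1,\dots,i$. It is hypergeometric, with mean $pi$ and variance $v_i=\tau^2i(N-i)/(N(N-1))$. Put $G(k)=c_1+\dots+c_k$, $G(0)=0$, and define $\rho_i\ge0$ by
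\[
\rho_i^2=v_i^{-1}\min_{\alpha,\beta\in\mathbb R}\E\big(G(K_i)-\alpha-\beta K_i\big)^2,\qquad 1\le i<N .
\]
The numbers $b_i$, $\gamma_i$, $v_i$ and $\rho_i$ do not depend on the population values. In the next theorem $N$, $n$ and the weights are given for each $r$. Sequences of populations or indices may run over any infinite set of values of $r$.

\begin{thm}\label{t1}
Let $\max_j|c_j|\le a<\infty$ for all $r$. Assume that $\limsup p<1$ or that the weights are nonnegative. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] $d_n\to0$ for every admissible sequence of populations.
\item[(ii)] $d_n\to0$ for every admissible sequence of populations of zeros and ones.
\item[(iii)] $\E R_1^2=o(\ts^2)$ for every admissible sequence of populations.
\item[(iv)] $\rho_i\to0$ for every sequence $i=i_r$ such that $b_i^2/v_i\to0$.
\end{itemize}
They imply the following condition, and are equivalent to it if $\min_jc_j\ge a_0>0$ for all $r$.
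\begin{itemize}
\item[(v)] For every sequence $k=k_r$ such that $m_k:=(qk(n-k)/n)^{1/2}\to\infty$,
\[
\max_{1\le l\le m_k}\Big|\sum_{j=1}^l(c_{k+j}-c_{k+1-j})\Big|=o(m_k).
\]
\end{itemize}
\end{thm}

\noindent Condition (v) is a discrete form of Zygmund's smoothness condition for $G$. It restricts only local averages of the weights. For example, $c_j=2+(-1)^j$ satisfies it. It fails whenever $J$ has a jump inside $(0,1)$. It also fails for $J(u)=2+\sin(1/u)$ when $q\to q_0>0$, as we check after the proof. Thus boundedness and continuity of $J$, which suffice in the i.i.d.\ case \cite{S74}, do not suffice here.

The assumption on $p$ or on the signs is used only for the implication (iv)$\Rightarrow$(iii). It is not needed for uniformly continuous $J$, and then the condition on the population is also exact.

\begin{cor}\label{c1}
Let $J$ be uniformly continuous and let \eqref{nondeg} hold. Then $d_n\to0$ if and only if \eqref{ER1} holds.
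\end{cor}

Second, we bound $d_n$. For $w=(w_1,\dots,w_{N-1})$ with $w_i\ge0$, let
\[
\sigma_w^2=\frac1{N^2}\sum_{1\le k<l\le N}\Big(\sum_{k\le i<l}w_i\Delta_i\Big)^2
\]
be the variance of a population with spacings $w_i\Delta_i$. Clearly $\sigma_w\le\sigma\max_iw_i$. Put $\psi(y)=\min\{y^2,|y|^3\}$ and $\Lambda=\tau^2\E\psi(g_1(X_1)/\ts)$. Condition \eqref{lind} is equivalent to $\Lambda\to0$.

\begin{thm}\label{t2}
There is an absolute constant $C$ such that, for all $1\le n<N$, all weights and all populations with $\ts>0$,
\[
d_n\le C\Big(\Lambda+\frac{q^{1/2}\sigma_\gamma}{\ts}\Big).
\]
\end{thm}

\begin{cor}\label{c2}
Let $J$ be H\"older continuous of order $\delta\in(0,1]$. If \eqref{nondeg} holds and $\E|X_1-\E X_1|^3=O(\sigma^3)$, then
\[
d_n=O\big(n_*^{-1/2}+(q/n)^{\delta/2}\big).
\]
For every $\delta$, this is the exact order of $d_n$ when $J(u)=1+(u-1/2)_+^\delta$, $n$ and $N$ are even, and the population consists of $N/2$ zeros and $N/2$ ones.
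\end{cor}

\noindent In particular, Lipschitz weight functions give the same rate $n_*^{-1/2}$ as the sample mean, under the same moment condition.

Third, we consider the trimmed mean. Fix $0<t_1<t_2<1$, put $s=[t_1n]$ and $t=[t_2n]$, and let $L_n=(t-s)^{-1}\sum_{j=s+1}^tX_{j:n}$. Its weights violate (v), so some further condition on the population is unavoidable. We express it through two order statistics of a sample of size $n-1$:
\[
\omega_n=\frac{(\Var X_{s:n-1})^{1/2}+(\Var X_{t:n-1})^{1/2}}{\E X_{t:n-1}-\E X_{s:n-1}} .
\]

\begin{thm}\label{t3}
For the trimmed mean with $1\le s<t$, and for every population with $\ts>0$,
\[
d_n\le C(t_1,t_2)\big(n_*^{-1/2}+\omega_n\big).
\]
\end{thm}

\noindent The condition $\omega_n\to0$ is a finite population counterpart of Stigler's condition \cite{S73} that the two trimming quantiles be unique. We do not claim that it is necessary. Theorem 2 of \cite{Cig} assumes $\E X_1^2=O(1)$ and, for some $1/2<\delta\le1$,
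\begin{equation}\label{old}
\liminf\ts>0,\qquad \max_i\Delta_i=O(N^{-\delta}),\qquad qn^{-1/2}N^{1-\delta}\to0 .
\end{equation}
We show that \eqref{old} implies $\omega_n=O(qn^{-1/2}N^{1-\delta})$. Hence Theorem \ref{t3} contains that result, removes its moment condition and supplies a rate.

\section{Proofs}

We identify the sample with its set of labels $A\subset\{1,\dots,N\}$ and write $\|\cdot\|$ for the $L^2$ norm. Let $(\xi,\xi')$ be a uniformly chosen pair of distinct labels, and let $B$ be a uniformly chosen set of $n-1$ of the other labels. Then $A=B\cup\{\xi\}$ and $A'=B\cup\{\xi'\}$ form an exchangeable pair of samples. For statistics $T=T(A)$ and $V=V(A)$, write $T'=T(A')$ and
\[
\cE(T,V)=\frac{\tau^2}2\E(T-T')(V-V'),\qquad \cE(T)=\cE(T,T).
\]
The Markov chain $A\mapsto A'$ has spectral gap $\tau^{-2}$ (Diaconis and Shahshahani \cite{DS}). That is, for every $T$,
\begin{equation}\label{poinc}
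\Var T\le\cE(T).
\end{equation}
This inequality is also used in \cite{Cig}. If $U=\sum_{k\in A}y_k$ and $\sum_{k=1}^Ny_k=0$, then $\E[U-U'\mid A]=U/\tau^2$. By exchangeability,
\begin{equation}\label{lin}
\cE(U,V)=\E UV\quad\text{for every }V,\qquad \Var U=\cE(U)=\frac{\tau^2}{N-1}\sum_{k=1}^Ny_k^2 .
\end{equation}

Since $X_{j:n}=x_N-\sum_i\Delta_i\I\{K_i\ge j\}$, we have
\begin{equation}\label{repr}
S_n=-n^{-1/2}\sum_{i=1}^{N-1}\Delta_i\big(G(K_i)-\E G(K_i)\big),\qquad
R_1=-n^{-1/2}\sum_{i=1}^{N-1}\Delta_iQ_i,
\end{equation}
where $Q_i=G(K_i)-\E G(K_i)-b_i(K_i-pi)$. With $i_*=\min\{i,N-i\}$ and $N\ge4$, we also have
\begin{equation}\label{vi}
pq\,i_*/2\le v_i\le pq\,i_*,\qquad \Var H_i\le v_i\le\tau^2 .
\end{equation}
To see the bound on $\Var H_i$, compare the three factors on each side of
\[
\Var H_i=\frac{(n-1)(N-n-1)}{(N-2)^2}\,\frac{(i-1)(N-i-1)}{(N-2)^2}\,\frac{(N-2)^2}{N-3}
\le\frac{n(N-n)}{N^2}\,\frac{i(N-i)}{N^2}\,\frac{N^2}{N-1}.
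\]

The first lemma shows that $\E R_1^2/\sigma^2$ is largest for a population with two values. Papadatos \cite{Pap} proved a similar extremal property for the variance of a single i.i.d.\ order statistic. We compute a maximal correlation by the polynomial regression method; see Papadatos and Xifara \cite{PX}.

\begin{lem}\label{l1}
We have $\E U_1R_1=0$, $\E Q_i^2=\rho_i^2v_i$, $\rho_i\le\gamma_i$, and
\[
\E R_1^2\le\frac{N-n}{N-1}\,\sigma_\rho^2,\qquad \cE(R_1)\le\frac{N-n}{N-1}\,\sigma_\gamma^2 .
\]
\end{lem}

\begin{proof}
Condition on $\xi=k$ and $\xi'=l$, where $k<l$; the other case is symmetric. Then $K_i-K_i'=\I\{k\le i<l\}$, and $K_i$ has the law of $H_i$ when $k\le i<l$. Hence
\[
Q_i-Q_i'=(c_{K_i}-b_i)\,\I\{k\le i<l\}
\]
has conditional mean zero and conditional $L^2$ norm $\gamma_i\I\{k\le i<l\}$. By \eqref{lin}, $Q_i$ is uncorrelated with every linear statistic. This gives $\E U_1R_1=0$ and $\E Q_i^2=\rho_i^2v_i$. Also $\cE(Q_i)=\gamma_i^2v_i$, so $\rho_i\le\gamma_i$ by \eqref{poinc}.

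Put $W_w=n^{-1/2}\sum_iw_i\Delta_iK_i$. By \eqref{lin}, $\Var W_w=\cE(W_w)=\frac{N-n}{N-1}\sigma_w^2$. The conditional Minkowski inequality gives $\cE(R_1)\le\cE(W_\gamma)$, which is the last assertion.

Now let $i<j$, and let $(x)_m$ denote the falling factorial. The support of $K_i$ has $\nu+1$ points, where $\nu=\min\{i_*,n_*\}$. The conditional laws of $K_i$ given $K_j$, and of $n-K_j$ given $K_i$, are hypergeometric. So, for $m\le\nu$,
\[
\E[(K_i)_m\mid K_j]=\frac{(i)_m}{(j)_m}(K_j)_m,\qquad
\E[(n-K_j)_m\mid K_i]=\frac{(N-j)_m}{(N-i)_m}(n-K_i)_m .
\]
The self-adjoint operator $f(K_i)\mapsto\E[\E[f(K_i)\mid K_j]\mid K_i]$ is therefore triangular in the basis $1,K_i,\dots,K_i^\nu$. Its eigenvalues are
\[
\lambda_m=\frac{(i)_m(N-j)_m}{(j)_m(N-i)_m},\qquad 1=\lambda_0>\lambda_1\ge\dots\ge\lambda_\nu\ge0 .
\]
Since $\E Q_i=0$, we get $\|\E[Q_i\mid K_j]\|\le\lambda_1^{1/2}\|Q_i\|$. Moreover,
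\[
\Cov(K_i,K_j)=\tau^2\frac{i(N-j)}{N(N-1)}=(\lambda_1v_iv_j)^{1/2}.
\]
Thus $\E Q_iQ_j\le\rho_i\rho_j\Cov(K_i,K_j)$ for all $i$ and $j$. Summing with the nonnegative coefficients $\Delta_i\Delta_j/n$ gives $\E R_1^2\le\Var W_\rho$.
\end{proof}

Below, $Z$ is a standard normal variable and $\varphi$ is its density. Characterizations of the following kind go back to Ghosh \cite{Gho}. We prove the version that we need.

\begin{lem}\label{l2}
If $f$ is Lipschitz and $f(Z+z)$ is normally distributed for every real $z$, then $f$ is affine.
\end{lem}

\begin{proof}
The functions
\[
\mu(z)=\int f(x)\varphi(x-z)\,dx,\qquad w(z)=\int f^2(x)\varphi(x-z)\,dx-\mu^2(z)
\]
are entire. For each real $u$, the identity
\[
\int e^{\mathrm iuf(x)}\varphi(x-z)\,dx=\exp\{\mathrm iu\mu(z)-u^2w(z)/2\}
\]
extends from real to complex $z$. The modulus of its left side is at most $\exp\{(\operatorname{Im}z)^2/2\}$. Hence
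\[
u^2\operatorname{Re}w(z)+2u\operatorname{Im}\mu(z)+(\operatorname{Im}z)^2\ge0\quad\text{for all real }u .
\]
It follows that $\operatorname{Re}w\ge0$, so $w$ is constant by Liouville's theorem. It then follows that $(\operatorname{Im}\mu(z))^2\le w\,(\operatorname{Im}z)^2$. The harmonic function $\operatorname{Im}\mu$ thus grows at most linearly, and so $\mu$ is affine. Therefore $\E(f-\mu)(Z+z)=0$ for all real $z$. Completeness of the normal location family gives $f=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The implication (i)$\Rightarrow$(ii) is trivial. If $\E R_1^2=o(\ts^2)$, then $\tau\sigma_1/\ts\to1$ by \eqref{lin}. Hence \eqref{lind} becomes \eqref{ER1}, and $U_1/\ts$ is asymptotically standard normal. This proves (iii)$\Rightarrow$(i). Three steps remain.

First, we prove (iv)$\Rightarrow$(iii). Rescale an admissible sequence so that $\ts=1$. By \eqref{nondeg}, $2q\sigma^2\le M^2$ for some constant $M$. Fix $\eta>0$. By (iv), there is $\varepsilon>0$ such that, for large $r$, $b_i^2\le\varepsilon v_i$ implies $\rho_i\le\eta$. Let ${\cal I}=\{i:\rho_i>\eta\}$ and $h=1/(pq)$. Since $|c_j-c_k|\le2a|j-k|$, Lemma \ref{l1} and \eqref{vi} give $\rho_i^2\le\gamma_i^2\le4a^2v_i$. Put $\alpha=\eta^2/(4a^2)$ and $\beta=(\varepsilon\alpha)^{1/2}$. Then, for $i\in{\cal I}$,
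\begin{equation}\label{bad}
\alpha<v_i<a^2/\varepsilon,\qquad |b_i|>\beta,\qquad \alpha h<i_*<2a^2h/\varepsilon .
\end{equation}
We claim that
\begin{equation}\label{claim}
n^{-1/2}\sum_{i\in{\cal I}}\Delta_i\to0 .
\end{equation}

There is a constant $\zeta\in(0,\alpha/2)$ such that, with $m=[\zeta h]$ and for large $r$, the numbers $b_j$, $|j-i|\le2m$, do not change sign when $i\in{\cal I}$. This is clear for nonnegative weights. Otherwise $q\ge q_0>0$ for large $r$. Realize $H_j-1$ as the number of elements smaller than $j$ in a random $(n-1)$-subset of $\{1,\dots,N-2\}$. This coupling gives
\[
|b_{j+1}-b_j|\le2a\,\frac{n-1}{N-2}\le4ap\le\frac{4a}{q_0h},
\]
so it suffices to take $\zeta\le\beta q_0/(8a)$.

Fix $\theta>0$. By \eqref{lind}, only $o(h)$ labels $k$ satisfy $|g_1(x_k)|>\theta$. For $i\in{\cal I}$, the intervals $[i-2m,i-m]$ and $[i+m+1,i+2m+1]$ lie in $[1,N]$, and each contains $m+1>\zeta h$ labels. So, for large $r$, they contain labels $k$ and $l$, respectively, with $|g_1(x_k)|\le\theta$ and $|g_1(x_l)|\le\theta$. By \eqref{g1}, \eqref{bad} and the choice of $\zeta$,
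\[
\beta n^{-1/2}\sum_{j\in{\cal I},\,|j-i|\le m}\Delta_j
\le n^{-1/2}\Big|\sum_{k\le j<l}b_j\Delta_j\Big|=|g_1(x_l)-g_1(x_k)|\le2\theta .
\]
Take a maximal subset of ${\cal I}$ whose points are more than $m$ apart. By \eqref{bad}, it has at most $2+4a^2/(\varepsilon\zeta)$ points, and the intervals of radius $m$ around them cover ${\cal I}$. Since $\theta$ is arbitrary, \eqref{claim} follows.

Split the sum for $R_1$ in \eqref{repr} according to whether $i\in{\cal I}$. For the indices outside ${\cal I}$, apply Lemma \ref{l1} to the population with spacings $\Delta_i\I\{i\notin{\cal I}\}$. For $i\in{\cal I}$, use $\|Q_i\|\le av_i^{1/2}\le a^2\varepsilon^{-1/2}$. We obtain
\[
\|R_1\|\le M\eta+a^2\varepsilon^{-1/2}n^{-1/2}\sum_{i\in{\cal I}}\Delta_i=M\eta+o(1).
\]
As $\eta$ is arbitrary, (iii) holds.

Second, we study local limits of $G$ and relate (iv) to (v). Extend $G$ linearly between integers and by constants outside $[0,n]$. For a sequence $i=i_r$ with $v_i\to\infty$, put
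\[
f_r(z)=v_i^{-1/2}\big(G(pi+zv_i^{1/2})-G(pi)\big).
\]
These functions vanish at zero and are $a$-Lipschitz. So every subsequence has a further subsequence that converges locally uniformly. Call any such limit $f$ a \emph{profile}.

Suppose that $f_r\to f$. Fix $z\in\mathbb R$ and let
\begin{equation}\label{shift}
j=i+[zv_i^{1/2}/p],\qquad Z_r=v_i^{-1/2}(K_j-pi).
\end{equation}
Since $v_i\le pi_*$, we have $j-i=o(i_*)$. Hence $1\le j<N$ for large $r$, and $v_j/v_i\to1$. By \eqref{ER} for populations of zeros and ones, $Z_r$ converges in distribution to $Z+z$. Also $\E Z_r^2\to1+z^2$, so $Z_r^2$ is uniformly integrable. As $|f_r(x)|\le a|x|$,
\begin{equation}\label{conv}
(Z_r,f_r(Z_r))\to(Z+z,f(Z+z))
\end{equation}
in distribution and with all moments of order at most two. For $z=0$ we get
\begin{equation}\label{rholim}
\rho_i^2\to\Var f(Z)-\big(\Cov(f(Z),Z)\big)^2,
\end{equation}
and this limit vanishes exactly when $f$ is affine. Since $|b_i|\le a$, (iv) implies that all profiles are affine. The converse holds if $\min_jc_j\ge a_0>0$, because then $b_i^2/v_i\to0$ forces $v_i\to\infty$.

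We check that (v) holds if and only if all profiles are affine. The sum in (v) equals $G(k+l)-2G(k)+G(k-l)$, and
\[
|m_k^2-(1-1/N)v_i|\le|k-pi| .
\]
Suppose that all profiles are affine and $m_k\to\infty$. Take $i=[k/p]$. Then $v_i/m_k^2\to1$, and (v) follows from locally uniform convergence along subsequences. Conversely, assume (v) and let $f$ be a profile. For $z\in\mathbb R$ and $0<y<1$, take $k=[pi+zv_i^{1/2}]$ and $l=[yv_i^{1/2}]$. In the limit we get $f(z+y)-2f(z)+f(z-y)=0$. Since $f$ is continuous, it is affine.

Third, we prove (ii)$\Rightarrow$(iv). Let ${\cal X}_i$ be the population of $i$ zeros and $N-i$ ones. For this population,
\[
\ts^2=\frac{\Var G(K_i)}n\ge\frac{\rho_i^2v_i}n,\qquad q\sigma^2\le\frac{v_i}n,\qquad \max_k g_1^2(x_k)\le\frac{b_i^2}n .
\]
So the sequence ${\cal X}_i$ is admissible whenever
\begin{equation}\label{adm}
\liminf v_i^{-1}\Var G(K_i)>0\quad\text{and}\quad b_i^2/v_i\to0 .
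\end{equation}
By Chebyshev's inequality, $K_i$ has an atom of mass at least $\frac34(4v_i^{1/2}+1)^{-1}$. Hence, for ${\cal X}_i$,
\begin{equation}\label{atom}
d_n\ge\tfrac38(4v_i^{1/2}+1)^{-1}.
\end{equation}

Suppose that (ii) holds and (iv) fails. Then there is a sequence $i=i_r$ with $b_i^2/v_i\to0$ and $\liminf\rho_i>0$. It satisfies \eqref{adm}, so (ii) and \eqref{atom} give $v_i\to\infty$. Pass to a subsequence with a profile $f$. By \eqref{rholim}, $f$ is not affine. For any real $z$, take $j$ as in \eqref{shift}. Then $b_j^2/v_j\to0$ and, by \eqref{conv},
\[
v_j^{-1}\Var G(K_j)\to\Var f(Z+z)>0 .
\]
Thus the sequence ${\cal X}_j$ is admissible. By (ii) and \eqref{conv}, $f(Z+z)$ is normal. This contradicts Lemma \ref{l2} and completes the proof.
\end{proof}

For the example $J(u)=2+\sin(1/u)$ with $q\to q_0>0$, choose $i$ with $pi=n^{2/3}+O(1)$. Then $v_i\sim q_0n^{2/3}$. For $k=pi+zv_i^{1/2}+O(1)$ we have $(n+1)/k=n^{1/3}-q_0^{1/2}z+o(1)$, locally uniformly in $z$. Each resulting profile has derivative $2+\sin(\theta-q_0^{1/2}z)$ for some $\theta$, so (v) fails.

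\begin{proof}[Proof of Corollary \ref{c1}]
For every $\varepsilon>0$ there is $L$ such that $|J(u)-J(u')|\le\varepsilon+L|u-u'|$ for all $u$ and $u'$. By \eqref{vi}, $\gamma_i\le\varepsilon+L\tau/n$. Hence $\max_i\rho_i\le\max_i\gamma_i\to0$. Lemma \ref{l1} and \eqref{nondeg} give $\E R_1^2=o(\ts^2)$. So $d_n\to0$ if and only if the standardized $U_1$ is asymptotically standard normal. By criterion \eqref{ER}, this is equivalent to \eqref{ER1}.
\end{proof}

The next lemma adapts the randomized concentration inequality of Chen and Shao \cite{CS} to our sampling scheme. Exchangeable pairs are used for related bounds by Chen and Fang \cite{CF} and Zhang \cite{Zha}.

\begin{lem}\label{l3}
Let $\E T=0$ and $\Var T=1$. Let $U=\sum_{k\in A}y_k$, where $\sum_{k=1}^Ny_k=0$. Put $\lambda=\tau^2N^{-1}\sum_{k=1}^N\psi(y_k)$ and $\kappa=\cE(T-U)^{1/2}$. Then, for an absolute constant $C$,
\[
\sup_x|\PP\{T\le x\}-\Phi(x)|\le C(\lambda+\kappa).
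\]
\end{lem}

\begin{proof}
We may assume that $\lambda+\kappa\le1/32$. Put $R=T-U$. By \eqref{poinc}, $\|R\|\le\kappa$. Hence $|\,\|U\|-1|\le\kappa$, and in particular $\lambda>0$.

First, we show that
\begin{equation}\label{linBE}
\sup_x|\PP\{U\le x\}-\Phi(x)|\le C(\lambda+\kappa).
\end{equation}
Since $U=-\sum_{k\notin A}y_k$, we may assume here that $p\le1/2$, so that $n\le2\tau^2$. Let $Y$ be a uniformly chosen $y_k$. Let $\bar Y$ and $\bar U$ be obtained by replacing each $y_k$ with $y_k\I\{|y_k|\le1\}$. Using $\E Y=0$ and \eqref{lin}, we find
\begin{gather*}
\PP\{U\ne\bar U\}\le2\lambda,\qquad |\E\bar U|\le2\lambda,\\
0\le\Var U-\Var\bar U\le4\lambda,\qquad \tau^2\E|\bar Y-\E\bar Y|^3\le8\lambda .
\end{gather*}
As $\Var\bar U\le2\tau^2\Var\bar Y$, the right side of \eqref{Hog} for $\bar U$ is at most $C\lambda$. This gives \eqref{linBE}.

Second, we bound the probability of the event $\Omega=\{|U-x|\le|R|\}$. Put $D=U-U'=y_\xi-y_{\xi'}$, $\ell=8\lambda\le1/4$ and $w(y)=|y|\min\{|y|,\ell\}$. Define
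\[
V=\frac{\tau^2}2\E[w(D)\mid A]=\frac1{2N}\sum_{k\in A}\sum_{l\notin A}w(y_k-y_l).
\]
From $\psi(y-y')\le8\psi(y)+8\psi(y')$ we get $\frac{\tau^2}2\E\psi(D)\le\ell$. Also $y^2-w(y)\le\psi(y)/(4\ell)$. Hence
\[
\E V\ge\Var U-1/4\ge1/2 .
\]
The difference $2N(V-V')$ is a sum of $N-2$ terms $\pm(w(y_\xi-y_k)-w(y_{\xi'}-y_k))$, and $w$ is $2\ell$-Lipschitz. So $|V-V'|\le\ell|D|$, and \eqref{poinc} gives $\Var V\le\ell^2\Var U$.

For $y\ge0$, let $\phi(u,y)=\max\{-y,\min\{u-x,y\}\}$. This function is nondecreasing in $u$ and $1$-Lipschitz in $y$. Put $W=|R|+\ell$. The product $D(\phi(U,W)-\phi(U',W))$ is always nonnegative. On $\Omega$ it is at least $w(D)$, because $\phi(\cdot,W)$ then has slope one on $[U-\ell,U+\ell]$. By \eqref{lin} and the Cauchy--Schwarz inequality,
\begin{align*}
\|U\|(\kappa+\ell)&\ge\E U\phi(U,W)=\frac{\tau^2}2\E D\big(\phi(U,W)-\phi(U',W')\big)\\
&\ge\E V\I\{\Omega\}-\frac{\tau^2}2\E|D|\,|R-R'|\\
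&\ge\tfrac12\PP(\Omega)-\|U\|\ell-\|U\|\kappa .
\end{align*}
Thus $\PP(\Omega)\le4\|U\|(\kappa+\ell)$. Since $|\PP\{T\le x\}-\PP\{U\le x\}|\le\PP(\Omega)$, the lemma follows from \eqref{linBE}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Apply Lemma \ref{l3} with $T=S_n/\ts$ and $y_k=g_1(x_k)/\ts$. Then $\lambda=\Lambda$, and $\kappa^2\le2q\sigma_\gamma^2/\ts^2$ by Lemma \ref{l1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Let $L$ be the H\"older constant of $J$ and let $a=\sup|J|$. By Jensen's inequality and \eqref{vi},
\[
\gamma_i^2\le L^2n^{-2\delta}(\Var H_i)^\delta\le L^2(q/n)^\delta .
\]
By \eqref{g1}, $|g_1(x_k)-g_1(x_l)|\le an^{-1/2}|x_k-x_l|$. Since $\E g_1(X_1)=0$, symmetrization gives
\[
\Lambda\le\tau^2\ts^{-3}\E|g_1(X_1)|^3\le8a^3\tau^{-1}q^{3/2}\ts^{-3}\E|X_1-\E X_1|^3=O(\tau^{-1}).
\]
The upper bound now follows from Theorem \ref{t2} and \eqref{nondeg}.

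For the example, write $K=K_{N/2}$ and $v=v_{N/2}\sim\tau^2/4$. Since $1\le c_j\le2$, we have $v\le\Var G(K)\le4v$. So \eqref{nondeg} holds, and the moment condition is clear. Below, $c$ denotes positive constants that do not depend on $r$. By \eqref{atom}, $d_n\ge cn_*^{-1/2}$. Next,
\[
G(k)=k+\sum_{1\le j\le k-n/2}\Big(\frac{j-1/2}{n+1}\Big)^\delta,
\qquad \PP\{K-n/2\ge v^{1/2}\}\to1-\Phi(1).
\]
Therefore, for large $r$,
\[
z_0:=\frac{\E G(K)-G(n/2)}{(\Var G(K))^{1/2}}\ge c\,(q/n)^{\delta/2}.
\]
As $G$ is increasing and $K$ is symmetric about $n/2$, we have $\PP\{S_n<z_0\ts\}=\PP\{K>n/2\}\le1/2$. Hence $d_n\ge\Phi(z_0)-1/2\ge c\,(q/n)^{\delta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $T=\sum_{j=s+1}^tX_{j:n}$. Let $Y_1$ and $Y_2$ be the $s$th and $t$th order statistics of the values labelled by $B$, and let $\mu_1$ and $\mu_2$ be their means. Denote by $\chi(x)$ and $\chi_0(x)$ the points nearest to $x$ in $[Y_1,Y_2]$ and in $[\mu_1,\mu_2]$, respectively. Then $T$ is the sum of $\chi(x_\xi)$ and the order statistics of $B$ with ranks $s+1,\dots,t-1$. Thus
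\begin{equation}\label{clip}
T-T'=\chi(x_\xi)-\chi(x_{\xi'}).
\end{equation}
In particular, $\ts>0$ implies $\mu_1<\mu_2$. Rescale so that $\mu_2-\mu_1=1$.

Put $y_k=\chi_0(x_k)-\E\chi_0(X_1)$ and $U=\sum_{k\in A}y_k$, so that $|y_k|\le1$. The derivative of $\chi-\chi_0$ is, almost everywhere, the difference of the indicators of the two intervals. By \eqref{clip},
\[
|(T-U)-(T'-U')|\le|Y_1-\mu_1|+|Y_2-\mu_2|,
\]
and hence $\cE(T-U)\le\tau^2\omega_n^2$.

Define $c>0$ by $c^2=9t_1(1-t_2)/128$. We may assume that $\omega_n\le\min\{1/8,c/2\}$, since otherwise the theorem is trivial. The event $\{Y_1\le y\}$ means that at least $s$ of the $n-1$ values are at most $y$. By the Chebyshev and Markov inequalities,
\[
\frac34\le\PP\{Y_1\le\mu_1+1/4\}\le\frac{n-1}s\PP\{X_1\le\mu_1+1/4\}.
\]
As $s\ge t_1n/2$, we get $\PP\{X_1\le\mu_1+1/4\}\ge3t_1/8$. In the same way, $\PP\{X_1\ge\mu_2-1/4\}\ge3(1-t_2)/4$. The values of $\chi_0$ on these two sets differ by at least $1/2$, so $\Var\chi_0(X_1)\ge c^2$. By \eqref{poinc} and \eqref{lin},
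\[
(\Var T)^{1/2}\ge c\tau-\tau\omega_n\ge c\tau/2 .
\]
Apply Lemma \ref{l3} to $T-\E T$ and $U$, both divided by $(\Var T)^{1/2}$. Then $\lambda\le8c^{-3}\tau^{-1}$ and $\kappa\le2\omega_n/c$, which gives the assertion.
\end{proof}

Finally, we bound $\omega_n$ under \eqref{old}, now without rescaling. The $j$th smallest label in $B$ is negative hypergeometric, with variance
\[
\frac{j(n-j)(N+1)(N-n+1)}{n^2(n+1)}\le\frac{qN^2}n .
\]
The map $k\mapsto x_k$ has Lipschitz constant $O(N^{-\delta})$, so $\Var Y_1$ and $\Var Y_2$ are $O(qN^{2-2\delta}/n)$. By \eqref{poinc} and \eqref{clip},
\[
\ts^2\le\frac{n\tau^2}{2(t-s)^2}\E(Y_2-Y_1)^2=O\big(q(\mu_2-\mu_1)^2(1+\omega_n)^2\big).
\]
Since $\liminf\ts>0$, these bounds give $\omega_n/(1+\omega_n)=O(qn^{-1/2}N^{1-\delta})$. The right side tends to zero, so $\omega_n$ satisfies the same estimate.

\end{document}
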